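\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm Prob}}

\begin{document}
\title{Lower Bounds for Parametric Alignment of Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric alignment finds the optimal alignments of two sequences for all scoring parameters at once. Its output is the alignment polytope, which has $O(n^{d(d-1)/(d+1)})$ vertices for sequences of length $n$ and a model with $d$ parameters. We prove polynomial lower bounds for two independent, uniformly random sequences over a fixed alphabet. Suppose that gap penalties are affine and that each substitution type occurs equally often in all rows and columns of the scoring matrix, as in the Jukes--Cantor and Kimura models. Then the polytope has at least $n^{d(d-1)/(d+2)-o(1)}$ vertices with high probability. This exponent is exact for the vertices with at most $n^{d/(d+2)}$ gaps. In the basic two-parameter model the expected number of vertices is $\Omega(n^{1/3})$; the conjectured order $\sqrt n$ remains open.
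\end{abstract}

\section{The Size of a Typical Alignment Polytope}

This paper concerns the number of optimal alignments of two independent, uniformly random sequences of length $n$ over a fixed alphabet. It makes three points:

\textbf{(a) In the standard affine gap models, the worst-case bound exceeds the typical number of vertices by a factor less than $n$.}

\textbf{(b) In these models, the vertices with at most $n^{d/(d+2)}$ gaps can be counted up to a factor $n^{o(1)}$.}

\textbf{(c) Polynomial growth is typical even with two parameters.}

\vskip .1cm

Let $X$ and $Y$ be sequences of length $n$ over an alphabet of $l\ge2$ letters. An \emph{alignment} is a lattice path from $(0,0)$ to $(n,n)$ with steps $M=(1,1)$, $D=(1,0)$ and $I=(0,1)$. The $M$ step ending at $(i,j)$ pairs $X_i$ with $Y_j$. The other steps are \emph{spaces}, and a \emph{gap} is a maximal run of $D$'s or of $I$'s.

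A \emph{regular model} divides the $l^2$ pairs of letters into types $0,1,\ldots,r$, where $r\ge1$, so that each type occurs the same positive number of times in every row and column. The \emph{summary} of an alignment lists its numbers of pairs of types $1,\ldots,r$, its number $e$ of $D$ steps, and its number $g$ of gaps. The convex hull of the summaries is the \emph{alignment polytope}. It lies in ${\bf R}^d$ with $d=r+2$, and its vertices are the summaries that are uniquely optimal for some choice of scores. The Jukes--Cantor, Kimura-2 and Kimura-3 models used by Dewey et al.\ \cite{Dewey} are regular, with $d=3,4,5$. The \emph{basic model} records only the number of matches and the number $e$, so its polytope is a polygon.

Parametric alignment goes back to \cite{Gusfield,Waterman}. Gusfield, Balasubramanian and Naor \cite{Gusfield} showed that the polygon has $O(n^{2/3})$ vertices. Pachter and Sturmfels \cite{PS} gave the bound $O(n^{d(d-1)/(d+1)})$ in every dimension, and used it to estimate the running time of polytope propagation. For $d=2$ the bound is attained by specially constructed sequences, over large alphabets \cite{FSS} and over two letters \cite{Vinzant}.

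Much less is known about typical inputs. Experiments led Fern\'andez-Baca, Sepp\"al\"ainen and Slutzki \cite{FSS} to conjecture that the polygon of two random sequences has about $\sqrt n$ vertices, and Vinzant \cite{Vinzant} lists the expected number as an open problem. Georgiou and Ortmann \cite{GO} proved upper bounds for certain unequal lengths, and Hauser and Matzinger \cite{HM1} studied the limit of the rescaled polytope. We know of no earlier polynomial lower bound for random sequences. Points (a) and (b) are the content of our main theorem.

\begin{thm}\label{main}
Fix a regular model with $d=r+2\ge3$ parameters and fix $\varepsilon>0$. Let $X,Y$ be independent and uniformly random of length $n$. With probability tending to $1$, the number $V$ of vertices of the alignment polytope that have at most $n^{d/(d+2)}$ gaps satisfies
$$ n^{\frac{d(d-1)}{d+2}-\varepsilon}\ \le\ V\ \le\ n^{\frac{d(d-1)}{d+2}+\varepsilon}. $$
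In particular, the lower bound holds for the total number of vertices.
\end{thm}

At $d=2$ this exponent would be the conjectured $1/2$. However, our proof needs a separate penalty for opening a gap, and for the basic model we obtain less.

\begin{thm}\label{basic}
For independent uniformly random $X,Y$ of length $n$, the polygon of the basic model has $\Omega(n^{1/3})$ vertices in expectation. For each fixed $0<c\le1$ and all large $n$, it has at least $c\,n^{1/3}/7$ vertices with probability $1-O(c^3)$.
\end{thm}

The exponents for DNA are collected in the following table.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
model & $d$ & lower bound, random pair & upper bound, every pair\\ \hline
basic & 2 & $1/3$ & $2/3$\\
Jukes--Cantor & 3 & $6/5$ & $3/2$\\
Kimura-2 & 4 & $2$ & $12/5$\\
Kimura-3 & 5 & $20/7$ & $10/3$\\ \hline
\end{tabular}
\end{center}

Both proofs show that most parameter vectors in a certain region lie close to walls of the normal fan. If the optimal alignment has no close competitor, we create one by editing a short stretch of $X$. This can be done in many places, and the place can be recovered from the result. Hence sequences without close competitors are rare. Local modification is a classical tool in first-passage percolation \cite{BK}, and random letter changes were applied to alignments in \cite{HM2}. Our edits involve polynomially many letters, and the difficulty is to keep their cost in probability below the number of available places.

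Section 2 sets up the method and Section 3 applies it to the basic model. Sections 4 to 6 prove Theorem \ref{main}.

\section{Editing a Random Sequence}

An $M$ step that pairs $X_i$ with $Y_{i+j}$ lies in \emph{row} $i$ and on \emph{diagonal} $j$. A \emph{segment} $\sigma$ is a run of $M$ steps, and $|\sigma|$ is its length. The segments \emph{of an alignment} are its maximal runs of $M$ steps.

Let $\phi(x,y)\in{\bf R}^r$ be the indicator vector of the types $1,\ldots,r$, minus its mean. By regularity, $\phi$ averages to zero in each variable separately. For a path $h$, let $z(h)$ be the sum of $\phi$ over its $M$ steps. From now on we write summaries as $(z,e,g)$. An alignment has $n-e$ pairs, so this is a volume-preserving affine change of coordinates.

We break ties by giving the steps of the grid fixed generic infinitesimal scores, and we write $\gamma$ for the resulting unique optimal alignment. We extend $Y$ to a two-sided random sequence. Constants may depend on the model. We use the inequalities of Hoeffding, Bernstein and McDiarmid, and Dudley's entropy bound, in their standard forms \cite{BLM}.

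Call $(X,Y)$ \emph{typical} if, for every interval of $\tau$ rows and all distinct $j_1,j_2,j_3\in[-n,n]$, each value of $(X_i,Y_{i+j_1},Y_{i+j_2},Y_{i+j_3})$ occurs $\tau/l^4+O(\sqrt{\tau\log n})$ times in the interval. With a suitable constant, McDiarmid's inequality shows that this has probability $1-O(n^{-2})$. For a typical pair, every segment satisfies
\begin{equation}\label{unif}
|z(\sigma)|\ =\ O\bigl(\sqrt{|\sigma|\log n}\,\bigr).
\end{equation}

\begin{defn}
Let $b$ be at least a fixed positive power of $n$. A \emph{sparse edit} changes the letters $X_i$ independently, each with probability $O(b^{-1}\log n)$. The rows are divided into a bounded number of intervals. On each interval, the transition probabilities are a fixed function of $X_i$ and of the letters $Y_{i+j}$ on at most two fixed diagonals. The \emph{drift} of a segment $\sigma$ is the expected change in $z(\sigma)$ when $X$ and $Y$ are also random.
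\end{defn}

\begin{prop}\label{edit}
Apply a sparse edit to a fixed typical pair. With probability $1-O(n^{-2})$, the following holds for every segment $\sigma$, where $\tau=|\sigma|$. The change in $z(\sigma)$ differs from the drift by $O((1+\sqrt{\tau/b})\log n)$, and $O((1+\tau/b)\log n)$ letters change in the rows of $\sigma$.
\end{prop}

\begin{proof}
By typicality, the expected change differs from the drift by $O(b^{-1}\log n\sqrt{\tau\log n})$. The change and the number of changed letters are sums of bounded independent terms with total variance $O(\tau b^{-1}\log n)$. Apply Bernstein's inequality to each of the $O(n^3)$ segments.
\end{proof}

The next statement turns edits into probability estimates. We always use it with $Y$ fixed. Let $p_0=l^{-n}$ be the probability of a single sequence.

\begin{prop}\label{count}
Let $K_\alpha$ be Markov kernels on sequences of length $n$, and let $Q_\alpha$ be the output distribution of $K_\alpha$ for uniform input. Let $T_\alpha$ be sets such that each sequence lies in at most $k$ of them and $Q_\alpha(X')\le Lp_0$ for $X'\in T_\alpha$. If $\sum_\alpha K_\alpha(X,T_\alpha)\ge U$ for every $X$ in a set ${\cal B}$, then $\Prob({\cal B})\le kL/U$.
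\end{prop}

\begin{proof}
We have $U\,\Prob({\cal B})\le\sum_\alpha Q_\alpha(T_\alpha)\le L\sum_\alpha\Prob(T_\alpha)\le kL$.
\end{proof}

\section{The Two-Parameter Model}

In this section $b$ is an integer with $n^{0.3}\le b\le n^{1/3}$. The score of an alignment is its number of matches minus $be$. The \emph{weight} $W$ of a path is its number of matches minus $1/l$ times its number of $M$ steps. Up to a constant, the score equals $W$ minus $(b+1/l)/2$ times the number of spaces. We use this form for partial paths.

A real penalty is a \emph{breakpoint} if two alignments with different $e$ are optimal for it, before ties are broken. Distinct breakpoints give distinct edges of the polygon.

We divide the rows into \emph{windows} of $3t$ rows, where $t=\lfloor c_1b^2\rfloor$, and each window into three thirds. A window is \emph{plain} if $\gamma$ crosses it in one segment, on diagonal $j$ say, and in each third the segments on the diagonals $j$ and $j+1$ have $|W|\le C_1b$.

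\begin{prop}\label{plain}
For suitable constants $c_1\le1$ and $C_1$, the following hold with probability $1-O(n^{-2})$.
\begin{enumerate}
\item[(i)] At least $n/(20t)$ windows are plain.
\item[(ii)] An alignment that scores within $\sqrt n$ of the optimum has at most $n^{1/4}$ segments meeting any one window.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Fix $Y$ and a set $A$ of rows, and let $W_A$ be the weight collected in those rows. We claim that for $1\le k\le n$ and $x\ge0$,
\begin{equation}\label{dudley}
\Prob\Bigl(\max_{e(h)\le k}|W_A(h)|>C\sqrt{nk}+x\sqrt n\Bigr)\ \le\ \exp(-2x^2).
\end{equation}
The increments of $W_A$ are sub-Gaussian for the distance $\sqrt{\Delta}$, where $\Delta$ counts the rows that two alignments treat differently. Cut the rows into blocks of length $q$, and record in order the kind and the block of each space. There are at most $(C+Cn/(kq))^{2k}$ records. Alignments with the same record differ in at most $2kq$ rows, and they coincide if $q=1$. So the logarithm of the covering number at radius $y$ is $O(k\log(2+n/y^2))$. Dudley's bound gives expectation $O(\sqrt{nk})$, and McDiarmid's inequality gives (\ref{dudley}).

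Apply (\ref{dudley}) to all rows, with $x=\sqrt k$, for every $k\ge n/b^2$. Comparison with the gapless alignment, using (\ref{unif}), shows that $e(\gamma)\le C_0n/b^2$ for some $C_0\ge1$. With $c_1=1/(20C_0)$, at least half of the windows are crossed in one segment.

Next apply (\ref{dudley}) with $k=\lceil n/t\rceil$ and $x=\sqrt k$ to every union of thirds, both for $Y$ and for its shift by one letter. There are at most $2^{n/t}$ unions. It follows that the sum of $|W|$ over the thirds is $O(n/\sqrt t)$, along $\gamma$ and along its shift. This gives (i) for large $C_1$.

(ii) We use a splitting argument of the kind found in \cite{Alexander}. Let $F(i,j)$ be the expected optimal score for lengths $i,j$, and put $H(k)=\max_{i+j\le k}F(i,j)$. The function $F$ is symmetric and superadditive, and $F(1,1)\ge0$. Hence $2H(n)\le F(n,n)$. By McDiarmid's inequality, the largest deviation of the optimal score of a subrectangle from its mean is $O(\sqrt{n\log n})$, both in expectation and with probability $1-O(n^{-2})$. Splitting a path where its coordinate sum passes $n$ gives
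$$H(2n)\ \le\ 2H(n)+O(\sqrt{n\log n})\ \le\ F(n,n)+O(\sqrt{n\log n}).$$
Take an alignment as in (ii), and remove the part from its first to its last $M$ step in a window. By superadditivity, the two remaining parts score at most $H(2n)+O(\sqrt{n\log n})$ together. So the removed part scores at least $-O(\sqrt{n\log n})$. If it has $k$ segments, then by (\ref{unif}) it scores at most $O(\sqrt{kt\log n})-(k-1)b/2$. Thus $k=O(\sqrt{n\log n}/b)$, which is less than $n^{1/4}$.
\end{proof}

\begin{prop}\label{break}
The probability that $[b-2,b]$ contains no breakpoint is $O(b^3/n)$.
\end{prop}

\begin{proof}
Consider a window that $\gamma$ crosses in one segment. A \emph{detour} is an alignment other than $\gamma$ that contains all steps of $\gamma$ outside the window. It has more spaces than $\gamma$. The window is \emph{critical} if some detour scores within $2$ of $\gamma$. A critical window forces a breakpoint in $[b-2,b]$. Fix $Y$, and let ${\cal B}$ be the set of $X$ such that the pair is typical, satisfies Proposition \ref{plain}, and has no critical window.

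An index $\alpha$ consists of a window and a diagonal $j$. Let $C_2$ be a large constant. In the two outer thirds, the kernel $K_\alpha$ replaces each $X_i$ by $Y_{i+j}$ with probability $20C_2/b$. In the middle third, it gives the rows independent uniform marks in $[0,1]$ and draws $\lambda$ uniformly from $[0,2C_2/b]$. It then replaces $X_i$ by $Y_{i+j+1}$ in each row whose mark is at most $\lambda$.

Let $X\in{\cal B}$, and let $\alpha$ be a plain window together with the diagonal of $\gamma$. With probability $1-o(1)$, Proposition \ref{edit} holds for the edit with $\lambda=C_2/b$, and at most $2C_2t/b$ marks are below $C_2/b$. Assume this, and let $\lambda$ increase from $0$.

Each change in an outer third adds $1$ to the score of $\gamma$, and at most $1$ to any other score. So at $\lambda=0$ every detour is at least $3$ below $\gamma$. At $\lambda=C_2/b$, the detour along diagonal $j+1$ in the middle third leads $\gamma$ by at least $C_2t/(2b)-(2C_1+1)b-o(b)$. This is positive for large $C_2$. A single change moves a difference of scores by at most $2$. Hence there is a first mark $\lambda_0\le C_2/b$ at which the best detour is $1$ or $2$ below $\gamma$. Let $X'$ be the sequence at $\lambda_0$.

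We claim that $\gamma$ is still the optimal alignment for $X'$. Let $h$ be the optimal one. Only $O(b)$ letters have changed, so Proposition \ref{plain}(ii) applies to $h$. Suppose that $h$ shares no step with $\gamma$ in one of the outer thirds. Its segments there have drift zero, so it gains $O((n^{1/4}+\sqrt{n^{1/4}t/b})\log n)=o(b)$ there, while $\gamma$ gains at least $10C_2t/b-o(b)$. The middle third returns at most $4C_2t/b$ of this difference, a contradiction.

So $h$ meets $\gamma$ in both outer thirds. Exchange their portions between the meeting points. One resulting path is $\gamma$ or a detour. The other agrees with $\gamma$ in the middle third, so it has gained no more than $\gamma$. Neither beats $\gamma$, and their scores add up to those of $h$ and $\gamma$. Hence $h=\gamma$.

It follows that the edited window is the only critical window of $X'$, so $X'$ determines $\alpha$. Let $T_\alpha$ be the set of sequences $X'$ that arise in this way from some $X\in{\cal B}$. These sets are disjoint. On $T_\alpha$ the three edited segments have weight $O(b)$. Copying letters with probability $\rho$ along a segment contributes a factor of at most $\exp(l\rho W)$ to $Q_\alpha(X')/p_0$, where $W$ is the new weight of the segment. Thus $L=O(1)$.

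Given the marks up to $\lambda_0$, the interval $(\lambda_0,\lambda_0+1/(4t)]$ is free of marks with probability at least $1/2$. If it is, and $\lambda$ falls in it, the output is $X'$. So $K_\alpha(X,T_\alpha)=\Omega(b/t)=\Omega(1/b)$. Proposition \ref{count} applies with $U=\Omega(n/b^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{basic}]
Let $b$ run over the multiples of $3$ in $[n^{0.3},cn^{1/3}]$. The intervals $[b-2,b]$ are disjoint. By Proposition \ref{break} and Markov's inequality, half of them contain a breakpoint with probability $1-O(c^3)$. A small fixed $c$ gives the bound on the expectation.
\end{proof}

\section{Alignment with a Large Gap Penalty}

We now fix a regular model. Ignoring rounding of lengths, we put
$$ t=n^{2/(d+2)}\log n,\qquad b=\sqrt{\tfrac12t\log t},\qquad \mu=\frac bt,\qquad w=\frac t{\log n},\qquad \xi=(\log n)^{-1/4}. $$
The score of a path is $s\cdot z-ae-bg$, and its \emph{weight} is $W=s\cdot z$. Write $S(x,y)=s\cdot\phi(x,y)$. The parameters $s\in{\bf R}^r$ and $a$ range over
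\begin{equation}\label{region}
1\le\E S^2\le1+1/\log n,\qquad 0\le a\le1/b .
\end{equation}
Here $\E S^2$ is a positive definite quadratic form in $s$. All estimates below are uniform on (\ref{region}). Over $O(t)$ rows the term $ae$ is $o(b)$. For a typical pair, so is the weight of a segment of length $O(w)$.

For these parameters, a good path jumps about every $t$ rows to the best of about $t$ diagonals, and it earns $\mu$ per row. This resembles the random energy model \cite{Derrida}. The present section makes the picture precise.

\begin{prop}\label{few}
Assume (\ref{unif}). An alignment that scores within $b$ of the optimum has $O(1+\tau/t)$ segments meeting any $\tau$ consecutive rows. In particular, $\gamma$ has $O(n/t)$ gaps.
\end{prop}

\begin{proof}
If there are $k$ segments, the part from the first to the last $M$ step in these rows scores at most $O(\sqrt{k\tau\log n})-(k-1)b$. It can be replaced by two gaps at a cost of at most $2b+a\tau$. Since $\log n=O(b^2/t)$, the bound on $k$ follows. Any stretch of spaces in $\gamma$ consists of at most two gaps.
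\end{proof}

Fix a constant $C\ge10$. Consider the squares of side $Ct$ with corners in $(Ct/2){\bf Z}^2$, intersected with $[0,n]^2$.

\begin{defn}
A square is \emph{good} if the segments inside it satisfy the following.
\begin{enumerate}
\item[(G1)] Every segment of length $\tau$ has weight at most $2b\sqrt{\tau/t}+\xi b$.
\item[(G2)] Among any $w$ segments on consecutive diagonals that occupy the same $\tau$ rows, where $t/2\le\tau\le2t$, one has weight at least $2b\sqrt{\tau/t}-\xi b$.
\item[(G3)] All but $\xi w$ diagonals are \emph{quiet}, which means that all their segments have $|z|\le\xi b$.
\end{enumerate}
\end{defn}

The \emph{profit} of a segment $\sigma$ is $W(\sigma)-b-\mu|\sigma|$. Since $2\sqrt x\le1+x$, every segment in a good square has profit at most $\xi b$.

\begin{prop}\label{chain}
With probability $1-o(1)$, every sequence of bad squares in which each square lies beyond its predecessor in both coordinates has length $o(n/t)$.
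\end{prop}

\begin{proof}
We first show that one square is bad with probability $o(1)$. The pairs on two distinct diagonals form a forest on the letters of $X$ and $Y$. Removing leaves one at a time and using regularity, we see that their types are independent and identically distributed. So weights on distinct diagonals are pairwise independent.

By (\ref{unif}), it suffices to check (G1) and (G2) with $\xi/2$ in place of $\xi$, for row intervals whose ends are multiples of $w$. In (G2) we may use a fixed partition of the diagonals into groups of $w/2$. There are $O(\log^2n)$ row intervals and $O(\log n)$ groups.

By Cram\'er's theorem \cite[Ch.~VIII]{Petrov}, the upper tail of a sum of $\tau$ bounded i.i.d.\ variables is asymptotic to the Gaussian tail up to $O(\sqrt{\log\tau})$ standard deviations. Note that $2b\sqrt{\tau/t}=\sqrt{2\tau\log t}$. So for some $c>0$, a segment exceeds the threshold in (G1) with probability at most $t^{-1-c\xi}$, and it reaches the threshold in (G2) with probability at least $t^{-1+c\xi}$. Now $t^{c\xi}$ exceeds every power of $\log n$. Thus (G1) follows from a union bound, and (G2) from Chebyshev's inequality. By the maximal form of Hoeffding's inequality, a diagonal fails to be quiet with probability $\exp(-\Omega(\sqrt{\log n}))$. Markov's inequality gives (G3).

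There are $\exp(O(n/t))$ sequences of squares of the stated kind, and the squares in one sequence depend on disjoint sets of letters. A union bound completes the proof.
\end{proof}

For lattice points $u\le v$, put $\ell(u,v)=\min(v_1-u_1,v_2-u_2)$. This bounds the number of $M$ steps between them.

\begin{prop}\label{connect}
Let the pair be typical, and let $u\le v$ lie in a good square, with $\ell=\ell(u,v)\ge2t$. There is a path from $u$ to $v$ with at most $\ell/t$ segments that begins and ends with gaps of any prescribed kinds and scores at least
$$\mu\ell-b-bt/\ell-o(b).$$
\end{prop}

\begin{proof}
Let $k=\lfloor\ell/t\rfloor$ and $\tau=\ell/k=(1+x)t$, so that $0\le x\le1/k$. Take the first $k-1$ intervals of $\tau$ rows after $u$, and the last such interval before $v$. Shorten each by $3w$ at both ends. Use (G2) to choose a segment in each interval. For the first $k-1$, use the $w$ diagonals on one side of $u$. For the last, use the $w$ diagonals on one side of $v$. The two sides determine the kinds of the first and last gaps.

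After extending each segment by $O(w)$ steps, we can join them into a path from $u$ to $v$ with at most $k+1$ gaps. Its score is at least $2kb\sqrt{1+x}-(k+1)b-o(b)$. Now use $2\sqrt{1+x}\ge2+x-x^2/4$.
\end{proof}

By (\ref{unif}) there is a constant $0<c_2\le1$ such that segments shorter than $2c_2t$ have weight at most $b$. We call all other segments \emph{long}. Given a constant $N\ge10$, a \emph{site} is a pair of long segments of $\gamma$, the first ending at $u$ and the second starting at $v$, such that $\ell(u,v)\ge8Nt$ and $u,v$ lie in one good square.

\begin{prop}\label{sites}
Fix $N$, and take the constant $C$ in the side of the squares large enough. With probability $1-o(1)$ there are $\Omega(n/t)$ sites with distinct first segments.
\end{prop}

\begin{proof}
Cross the successive squares on the main diagonal, the good ones by Proposition \ref{connect} and the others by two gaps. By Proposition \ref{chain}, this shows that $\gamma$ scores at least $\mu n/2$. If $\gamma$ has $k$ long segments, it scores at most $b+O(\sqrt{kn\log n})$. Hence $k=\Omega(n/t)$, with a constant independent of $C$.

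Select every $\lceil5N/c_2\rceil$-th long segment. The rectangles between consecutive selected segments have disjoint rows and columns, and their sides are at least $8Nt$. At least half of them have sides $O(Nt)$, and each of these lies in a square if $C$ is large. These squares split into a bounded number of sequences as in Proposition \ref{chain}. So only $o(n/t)$ of them are bad.
\end{proof}

\section{Planting a Tie}

The main step is to show that $\gamma$ has competitors whose summaries are almost completely prescribed. Let $\nu=\E[S\phi]\in{\bf R}^r$, so that $s\cdot\nu=\E S^2$.

\begin{prop}\label{tie}
For every $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $(s,a)$ satisfy (\ref{region}), and let ${\cal D}$ be a set of at least $n^\varepsilon$ vectors $(\zeta,e,-1)$ with
$$\zeta\in{\bf Z}^r,\qquad e\in l{\bf Z},\qquad |\zeta+b\nu|\le\xi b,\qquad |e-\kappa t|\le2w.$$
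With probability $1-o(1)$, uniformly in $s,a$ and ${\cal D}$, some alignment has a summary that differs from the summary of $\gamma$ by an element of $\pm{\cal D}$.
\end{prop}

We plant two routes of nearly equal score, one with $m$ segments and one with $m+1$. Planting a segment costs a factor of about $t$ in probability. This is repaid by the choice of its diagonal.

\begin{proof}
Choose a large integer $m$, and put $\delta=m^{-2}$ and $N=m^5$. Constants in $O_m(\cdot)$ may depend on $m$, those in $O(\cdot)$ do not, and neither depend on $\kappa$. We take $\kappa$ small in terms of $m$. In particular, every term $O_m(\kappa)$ below is at most $1/N$.

A \emph{switch} replaces the part of $\gamma$ between two points that are interior to its segments and at most $(m+1)t$ rows apart. The new part must begin and end with $M$, and must change the summary by an element of $\pm{\cal D}$. Fix $Y$. Let ${\cal B}$ be the set of $X$ such that the pair is typical, satisfies Proposition \ref{sites}, and has no switch. It suffices to show that $\Prob({\cal B})=o(1)$ uniformly.

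\smallskip\noindent\emph{Step 1: The edit.}
Let $X\in{\cal B}$ and choose a site, with corners $u,v$. Divide the rows once and for all into blocks of length $c_2t$. The \emph{left anchor} is the part of the first segment of the site in the last block that it covers completely. The \emph{right anchor} is the part of the second segment in the first block that it covers completely. Let $j_0$ be the diagonal of the left anchor, and renumber the rows so that this anchor ends in row $-3Nt$.

The \emph{zone} is the row interval $(-t,(m+1)t]$. We plant $2m+3$ segments $\pi$ in it. With $t'=mt/(m+1)$, their nominal intervals $J_\pi$ and their rates $\beta_\pi$ are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
$\pi$ & $J_\pi$ & $\beta_\pi$\\ \hline
$P$ & $(-t,0]$ & $(2+\delta)\mu$\\
$A_k$, $\ 1\le k\le m$ & $((k-1)t,kt]$ & $(2+\delta)\mu$\\
$B_k$, $\ 1\le k\le m+1$ & $((k-1)t',kt']$ & $(2+\delta+1/m)\mu$\\
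$P'$ & $(mt,(m+1)t]$ & $(2+\delta)\mu$\\ \hline
\end{tabular}
\end{center}
Each segment occupies its nominal interval, with one exception: $A_2$ occupies only $(t+\kappa t,2t]$, and its rate is divided by $1-\kappa$. Let $Z$ consist of the central $\kappa^3t$ rows of $(t,t+\kappa t]$. The only planted segment in these rows is $B_2$.

The diagonal of the $k$-th segment in the list $P,A_2,\ldots,A_m,B_1,\ldots,B_{m+1},P'$ is chosen in $j_0+((k-1)w,kw]$. The diagonal of $A_1$ is that of $A_2$ plus $e$, where $e$ comes from a vector in ${\cal D}$. We require all these diagonals to be quiet. By (G3), this leaves at least $\frac12w^{2m+2}$ choices for each $e$. An index $\alpha$ consists of the two anchors and the planted diagonals.

The kernel $K_\alpha$ acts independently on the rows. For a letter $y$, let $x^+(y)$ and $x^-(y)$ maximize and minimize $S(\cdot,y)$. By regularity, they attain the largest and smallest entries of $S$. These differ by at least $2$, because $\E S^2\ge1$. Where an anchor pairs $X_i$ with $y$ and $X_i=x^-(y)$, we change $X_i$ to $x^+(y)$ with probability $\rho=lb/(mc_2t)$. Such a change adds at least as much to the score of $\gamma$ as to that of any other path.

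For a row $i$ of the zone, put $f_i(x)=\sum_\pi\beta_\pi S(x,y_{i,\pi})$. The sum is over the planted segments in row $i$, and $y_{i,\pi}$ is the letter of $Y$ that $\pi$ uses there. Choose $\lambda=O(\mu)$ with $|f_i|\le\lambda$. For $i\notin Z$, with probability $\lambda$ we redraw $X_i$ from the distribution $(1+f_i(x)/\lambda)/l$. For $i\in Z$, we always redraw $X_i$ from the distribution $(1+f_i(x))/l$.

Outside $Z$ this is a sparse edit. Call the output $X'$ \emph{normal} if Proposition \ref{edit} holds outside $Z$, and (\ref{unif}) holds for $X'$ on all segments within the rows $Z$. By Hoeffding's inequality, the output is normal with probability $1-O(n^{-2})$.

Assume that $X'$ is normal. It satisfies (\ref{unif}) with a larger constant, so Proposition \ref{few} applies to it. Each anchor gains weight at least $b/m$. A segment that shares no step with an anchor changes by $o(b)$ in the rows of that anchor. For a segment $\sigma$ outside the anchor rows, the new value of $z$ is
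\begin{equation}\label{drift}
z'(\sigma)\ =\ z(\sigma)+\nu\sum_\pi\beta_\pi|\sigma\cap\pi|+O(\kappa^{3/2}b),
\end{equation}
where $\sigma\cap\pi$ is the set of common steps. The error is $o(b)$ if $\sigma$ avoids the rows $Z$. In computing these drifts we used that $S$ and $\phi$ average to zero in each variable.

\smallskip\noindent\emph{Step 2: Nearly optimal alignments follow a planted route.}
Let $p$ and $q$ be the midpoints of $P$ and $P'$. An \emph{$A$-path} runs from $p$ to $q$ and consists of one segment on each of the diagonals of $P,A_1,\ldots,A_m,P'$, joined by single gaps. We define \emph{$B$-paths} in the same way. We show that every alignment $h$ scoring within $b/N$ of the optimum for $X'$ contains an $A$-path or a $B$-path.

Let $G^-$ and $G^+$ be the scores for $X$ of the parts of $\gamma$ before $u$ and after $v$. Let $G$ be the total gain of the two anchors. Put $\ell=\ell(u,v)$ and
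$$H\ =\ G^-+G^++G+\mu\ell-b.$$
The part of $\gamma$ from $u$ to $v$ has $O_m(1)$ segments, each of profit at most $\xi b$, and it has more gaps than segments. So the optimal score for $X$ is at most
\begin{equation}\label{old}
G^-+G^++\mu\ell-b+o(b).
\end{equation}

For $X'$, follow $\gamma$ to $u$, connect to the start of $P$ by Proposition \ref{connect}, and follow $P,A_1,\ldots,A_m,P'$. Then connect to $v$ in the same way and follow $\gamma$. This can be done so that $Z$ is deleted and only $O(w)$ steps of these planted segments are missed. They contribute $(m+2)(2+\delta)b+o(b)$ and are separated by $m+1$ gaps. So the optimal score for $X'$ is at least
\begin{equation}\label{lower}
H+(m+2)\delta b-O(b/N).
\end{equation}

Say that a segment \emph{touches} $\pi$ if they have a common step. If no segment of $h$ touches a planted one, then (\ref{drift}) and (\ref{old}) bound its score by $H+O_m(\kappa b)$, contrary to (\ref{lower}). A touching segment of $h$ has fewer than $10t$ steps. Otherwise it contains a piece of length $10t$ that meets the zone. This piece has weight at most $3b$, because its diagonal is quiet, and Proposition \ref{connect} replaces it by a path scoring more than $8b$.

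Let $u'$ be the start of the first touching segment of $h$, and $v'$ the end of the last. Both lie between $u$ and $v$, on diagonals within $O(\kappa t)$ of $j_0$. Moreover $\ell(u',v)$ and $\ell(u,v')$ are at least $Nt$.

The part of $h$ before $u'$ ends with a gap. Continue it to $v$ by Proposition \ref{connect}, starting with a gap of the same kind so that the two merge, and then follow $\gamma$. Comparison with (\ref{old}) shows that, for $X$, the part of $h$ before $u'$ scores at most
$$G^-+\mu(u_1'-u_1)-b+O(b/N).$$
In the same way, the part after $v'$ scores at most
$$G^++\mu(\ell-v_1'+u_1)-b+O(b/N).$$
The edit adds at most $G+O_m(\kappa b)$ to these two parts together. Suppose that the part from $u'$ to $v'$ has $k$ segments and $k-1+k'$ gaps. Its segments have total length at most $v_1'-u_1'$. So the score of $h$ for $X'$ is at most
\begin{equation}\label{upper}
H+\sum_\sigma{\rm profit}(\sigma)-k'b+O(b/N),
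\end{equation}
where the sum is over these $k=O_m(1)$ segments and the profits refer to $X'$.

The rates in the table satisfy $(\beta_\pi-\mu)|J_\pi|-b=\delta\mu|J_\pi|$ and $\beta_\pi\ge2\mu$. Thus a segment $\sigma$ that touches $\pi$ and occupies the rows $J$ satisfies
$${\rm profit}(\sigma)\ \le\ \delta\mu|J_\pi|-\mu|J\triangle J_\pi|+O(\kappa b).$$
Call it \emph{principal} if $|J\triangle J_\pi|\le\delta t$. Every other segment in (\ref{upper}), touching or not, has profit at most $O(\kappa b)$.

The ends of the nominal intervals are multiples of $t/(m+1)>2\delta t$. So the nominal intervals of the principal segments are disjoint. Comparing (\ref{lower}) with (\ref{upper}), we see that they cover all but $O(t/(\delta N))$ rows of the zone. This is less than $t/(m+1)$, so they tile the zone. The intervals of the $A_k$ and of the $B_k$ have no common ends except $0$ and $mt$. Hence the tiling is $P,A_1,\ldots,A_m,P'$ or $P,B_1,\ldots,B_{m+1},P'$.

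The principal segments have total profit at most $(m+2)\delta b+O(b/N)$, so (\ref{upper}) can absorb a further loss of only $O(b/N)$. Therefore $k'=0$. No segment lies between two consecutive principal ones, since it would have length at most $2\delta t$ and, by (G1) and (\ref{drift}), profit below $-b/2$. So $h$ contains an $A$-path or a $B$-path.

Finally, $h$ shares a step with each anchor. Otherwise it would miss the gain of that anchor, and (\ref{upper}) would drop by $b/m-o(b)$. Apply this to the optimal alignment $\gamma'$ for $X'$. Before a shared step in the left anchor, and after one in the right anchor, every change favors $\gamma$. So $\gamma'$ coincides with $\gamma$ there.

\smallskip\noindent\emph{Step 3: Hitting a prescribed vector.}
Let $h_A$ be the best $A$-path that deletes all rows of $Z$. Let $h_B$ be the best $B$-path that crosses $Z$ on the diagonal of $B_2$. Neither path depends on the letters of $X'$ in $Z$.

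All $A$-paths pay the same penalties, and so do all $B$-paths. The single deletion of an $A$-path has length $e$. If it does not contain $Z$, then the path misses at least $\kappa t/4$ steps of $A_1$ or $A_2$. This loses $\kappa b/2$ in (\ref{drift}), which exceeds the errors $O_m(\kappa^{3/2}b)$. Likewise, a $B$-path that does not cross $Z$ on $B_2$ misses at least $t/(m+1)$ steps of $B_2$. So for normal $X'$, the paths $h_A$ and $h_B$ are the best of their kinds, and $\gamma'$ contains one of them.

Now condition on the edit outside $Z$, and assume that it satisfies Proposition \ref{edit}. By (\ref{drift}) and optimality, $h_A$ and $h_B$ each miss only $o(t)$ planted steps of their route between $p$ and $q$. The sum of $\beta_\pi|\pi|$ over the $B_k$ exceeds that over the $A_k$ by exactly $b$. Let $z_Z$ be the contribution of the rows $Z$ to $z'(h_B)$. Then
$$z'(h_A)-z'(h_B)\ =\ -b\nu-(z_Z-\E z_Z)+o(b),$$
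and the last term does not depend on the letters in $Z$. The left side lies in ${\bf Z}^r$, because $h_A$ has $e$ fewer pairs than $h_B$ and $l$ divides $e$.

The type counts in $Z$ are multinomial, with $\kappa^3t$ trials and probabilities bounded away from zero. By Stirling's formula, each lattice value within $o(b)$ of the mean has probability at least $t^{-r/2}\exp(-o(b^2/t))=t^{-r/2-o(1)}$. This is much larger than $n^{-2}$. So for each $(\zeta,e,-1)\in{\cal D}$ with the chosen $e$, the following event has probability at least $t^{-r/2-o(1)}$: the output is normal, and the summaries of $h_A$ and $h_B$ differ by $(\zeta,e,-1)$.

Let $T_\alpha$ be the set of all outputs that arise in such an event from some $X\in{\cal B}$. Summing over sites, vectors in ${\cal D}$ and diagonals, we may take
\begin{equation}\label{U}
U\ =\ (n/t)\cdot n^\varepsilon\cdot t^{\,2m+2-r/2-o(1)}
\end{equation}
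in Proposition \ref{count}.

\smallskip\noindent\emph{Step 4: Recovering the edit.}
Let $X'\in T_\alpha$. Exchanging $h_A$ and $h_B$ is a switch for $X'$. Every switch for $X'$ meets or adjoins the rows from the left anchor to the right anchor. Indeed, elsewhere $X'=X$ and $\gamma'=\gamma$, and $X$ has no switch. So $X'$ leaves $O_m(1)$ possibilities for the blocks of the anchors.

Their diagonals are among the $O_m(1)$ diagonals that $\gamma'$ uses in these blocks. The scores of $h_A$ and $h_B$ differ by $s\cdot\zeta-ae+b=o(b)$. By Step 2, the planted diagonals are therefore exactly those used, between the rows of $p$ and $q$, by the alignments within $b/N$ of the optimum. Hence each $X'$ lies in $O_m(1)$ of the sets $T_\alpha$.

\smallskip\noindent\emph{Step 5: The cost.}
In an anchor row, the factor in $Q_\alpha(X')/p_0$ is $1\pm\rho$ if $X_i'=x^\pm(y)$, and $1$ otherwise. By typicality and Proposition \ref{edit}, the numbers of rows with the two signs differ by $O(b)$. So the anchors contribute at most $\exp(O(\rho b))=t^{O(1/m)}$.

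The zone contributes $\prod_i(1+f_i(X_i'))$. Put $\Lambda=\sum_\pi\beta_\pi^2|\pi|$. By (\ref{drift}),
$$\sum_if_i(X_i')\ =\ \sum_\pi\beta_\pi\,s\cdot z'(\pi)\ =\ \Lambda+O_m(\kappa\log t).$$
By typicality, $\sum_if_i(X_i)^2=\Lambda+o(\log t)$. At most $\kappa^3t+o(t)$ letters have changed, so $\sum_if_i(X_i')^2=\Lambda+O(\kappa\log t)$. The sum of the absolute cubes is $o(1)$. Hence the logarithm of the product is $\Lambda/2+O_m(\kappa\log t)$. Since $\mu^2t=\frac12\log t$, we have
$$\frac\Lambda2\ =\ \frac{\log t}4\Bigl[(m+2)(2+\delta)^2+m\bigl(2+\delta+\tfrac1m\bigr)^2+O(\kappa)\Bigr]\ =\ \bigl(2m+3+O(\tfrac1m)\bigr)\log t.$$
Thus $L=t^{2m+3+O(1/m)}$. Recall that $t^{2+r/2}=n^{1+o(1)}$. Proposition \ref{count} and (\ref{U}) give
$$\Prob({\cal B})\ \le\ n^{-1-\varepsilon}\,t^{\,2+r/2+O(1/m)+o(1)}\ =\ n^{-\varepsilon+O(1/m)+o(1)}.$$
This tends to zero if $m$ is large.
\end{proof}

\section{Counting Normal Cones}

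Fix a small $\varepsilon>0$, and take $\kappa$ from Proposition \ref{tie}. With $b$ fixed, we use the coordinates $\theta=(s,-ab)\in{\bf R}^{r+1}$. Then (\ref{region}) becomes a set $\Theta$ of volume $\Omega(1/\log n)$, on which $|\theta|$ is bounded above and below. Put
$$R=w/b,\qquad\eta=n^{2\varepsilon-d/(d+2)},\qquad\zeta_0=\frac{a\kappa t-b}{s\cdot\nu}\,\nu,\qquad\omega_0=\Bigl(\frac{\zeta_0}R,\frac{\kappa t}w\Bigr).$$
To a vector $\Delta=(\zeta,e,-1)$ we associate $\omega=(\zeta/R,e/w)-\omega_0$. The score of $\Delta$ is then $s\cdot\zeta-ae+b=R\,\theta\cdot\omega$.

Write $\omega^\perp$ for the component of $\omega$ orthogonal to $\theta$. Let $f$ run over an orthonormal basis of $\theta^\perp$ and the negatives of its elements. Define ${\cal D}^\pm_f$ to be the set of $\Delta$ with $(\zeta,e)\in{\bf Z}^r\times l{\bf Z}$ and
$$|\omega^\perp-f|\le\frac1{2\sqrt r},\qquad 0<\pm\,\theta\cdot\omega\le\eta .$$
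These vectors satisfy the inequalities in Proposition \ref{tie}, because $|\omega|\le2$ and both $R$ and $|\zeta_0+b\nu|$ are $O(b/\log n)$.

\begin{prop}\label{dioph}
For all but a fraction $o(1)$ of the points $\theta\in\Theta$, each of the $4r$ sets ${\cal D}^\pm_f$ has at least $n^\varepsilon$ elements.
\end{prop}

\begin{proof}
Let $\eta'=\eta n^{-\varepsilon}/4$, and let ${\cal K}$ be the convex body $|\omega^\perp|\le1/(2\sqrt r)$, $|\theta\cdot\omega|\le\eta'$. Each of the regions above contains $n^\varepsilon$ disjoint translates of ${\cal K}$. So it suffices that every translate meet the lattice $R^{-1}{\bf Z}^r\times(l/w){\bf Z}$.

The flatness theorem \cite{KL} states that a convex body with no lattice point has width $O(1)$ with respect to some nonzero vector $k$ of the dual lattice. Here the dual lattice is $R{\bf Z}^r\times(w/l){\bf Z}$, and width $O(1)$ means $|k^\perp|=O(1)$ and $|k|=O(1/\eta')$. For a given $k$, the first condition confines $\theta$ to a set of volume $O(|k|^{-r})$. For $x\ge R$ there are $O((x/R)^r(1+x/w))$ dual vectors of length at most $x$. Summing over dyadic $x$, we find that the exceptional set has volume
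$$O\Bigl(\frac{\log n}{R^r}+\frac1{\eta'R^rw}\Bigr).$$
Since $R^rw=t^{d/2-o(1)}=n^{d/(d+2)+o(1)}$, this is at most a negative power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\theta$ be as in Proposition \ref{dioph}. With probability $1-o(1)$, the pair is typical and Proposition \ref{tie} supplies a competitor for each set ${\cal D}_f^\pm$. Call $\theta$ \emph{confined} in this case. Since $\gamma$ is optimal, the summary of the competitor minus that of $\gamma$ is $\Delta$ when $\Delta\in{\cal D}_f^-$, and $-\Delta$ when $\Delta\in{\cal D}_f^+$.

Suppose that $\theta$ is confined and that $\gamma$ is also optimal for $\theta+\psi\in\Theta$. At these parameters the score of $\Delta$ is $R(\theta\cdot\omega+\psi\cdot\omega+\psi\cdot\omega_0)$. Let $\omega^-$ and $\omega^+$ belong to the competitors from ${\cal D}_f^-$ and ${\cal D}_{-f}^+$. Then
\begin{equation}\label{walls}
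\psi\cdot(\omega^-+\omega_0)\le\eta,\qquad\psi\cdot(\omega^++\omega_0)\ge-\eta.
\end{equation}
Subtracting, and using $|\psi|=O(1)$, we get $2\psi\cdot f-|\psi^\perp|/\sqrt r\le O(\eta)$. Some $f$ has $\psi\cdot f\ge|\psi^\perp|/\sqrt r$, so $|\psi^\perp|=O(\eta)$. Now (\ref{walls}) gives $|\psi\cdot\omega_0|=O(\eta)$. We have $|\omega_0|=O(\log^2n)$ and $|\theta\cdot\omega_0|=b/R\ge1$. Hence $|\psi|=O(\eta\log^2n)$. So the normal cone at the summary of $\gamma$ meets $\Theta$ in a set of volume at most $\eta^{d-1}n^{o(1)}$.

By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the confined points fill at least half of $\Theta$. For almost every such point the summary of $\gamma$ is a vertex. By Proposition \ref{few} it has $O(n/t)=o(n^{d/(d+2)})$ gaps. The cones of these vertices cover a volume $\Omega(1/\log n)$, and therefore
$$V\ \ge\ \eta^{-(d-1)}n^{-o(1)}\ =\ n^{\frac{d(d-1)}{d+2}-2(d-1)\varepsilon-o(1)}.$$
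Since $\varepsilon$ is arbitrary, this proves the lower bound.

For the upper bound we use the theorem of Andrews \cite{Andrews}, which also underlies the worst-case bound of \cite{PS}: a $d$-dimensional lattice polytope with volume ${\rm vol}$ has $O({\rm vol}^{(d-1)/(d+1)})$ vertices. Put $g_0=n^{d/(d+2)}$, and let $\Pi$ be the convex hull of the summaries with at most $g_0$ gaps. Every vertex counted by $V$ is a vertex of $\Pi$. By (\ref{unif}) and the Cauchy--Schwarz inequality, $\Pi$ lies in the region
$$|z|=O(\sqrt{ng_0\log n}),\qquad0\le e\le n,\qquad0\le g\le g_0 .$$
This region has volume $(ng_0)^{d/2}n^{o(1)}=n^{d(d+1)/(d+2)+o(1)}$. If $\Pi$ has dimension less than $d$, we form successive pyramids over it, with apexes at lattice neighbors of one of its vertices. This keeps all vertices and enlarges the region by $O(1)$ in each coordinate. Andrews' theorem gives $V\le n^{d(d-1)/(d+2)+o(1)}$.
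\end{proof}

\section{Summary}

For independent uniformly random sequences, our results have the following consequences with high probability.
\begin{itemize}
\item With one mismatch score and affine gap penalties, there are at least $n^{6/5-o(1)}$ optimal summaries. The output of parametric alignment is thus larger than its input.
\item In a regular model with $d\ge5$ parameters, any algorithm that lists the vertices takes polynomially longer than one quadratic-time alignment. This applies to polytope propagation \cite{PS} and to the incremental convex hull method \cite{Dewey}.
\item The Newton polytope of the full pair hidden Markov model for DNA in \cite{PS} projects onto the Kimura-3 polytope. It therefore has at least $n^{20/7-o(1)}$ vertices.
\end{itemize}

The vertices that we count are optimal for gap penalties that grow like a power of $n$, relative to the substitution scores. We have not proved a polynomial lower bound within a fixed range of penalties, nor for homologous sequences. We also have no upper bound for the whole polytope of a random pair beyond the worst-case one. In particular, the $\sqrt n$ conjecture of \cite{FSS} remains open, with the expected number of vertices now known to lie between constant multiples of $n^{1/3}$ and $n^{2/3}$.

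\begin{thebibliography}{99}

\bibitem{Alexander} K.S. Alexander: The rate of convergence of the mean length of the longest common subsequence, Annals of Applied Probability 4 (1994) 1074--1082.

\bibitem{Andrews} G.E. Andrews: A lower bound for the volume of strictly convex bodies with many boundary lattice points, Trans. Amer. Math. Soc. 106 (1963) 270--279.

\bibitem{BK} J. van den Berg and H. Kesten: Inequalities for the time constant in first-passage percolation, Annals of Applied Probability 3 (1993) 56--80.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart: Concentration Inequalities, Oxford University Press, 2013.

\bibitem{Derrida} B. Derrida: Random-energy model: an exactly solvable model of disordered systems, Physical Review B 24 (1981) 2613--2626.

\bibitem{Dewey} C. Dewey, P. Huggins, K. Woods, B. Sturmfels and L. Pachter: Parametric alignment of Drosophila genomes, PLoS Computational Biology 2 (2006) e73.

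\bibitem{FSS} D. Fern\'andez-Baca, T. Sepp\"al\"ainen and G. Slutzki: Bounds for parametric sequence comparison, Discrete Applied Mathematics 118 (2002) 181--198.

\bibitem{GO} N. Georgiou and J. Ortmann: Optimality regions and fluctuations for Bernoulli last passage models, Mathematical Physics, Analysis and Geometry 21 (2018).

\bibitem{Gusfield} D. Gusfield, K. Balasubramanian and D. Naor: Parametric optimization of sequence alignment, Algorithmica 12 (1994) 312--326.

\bibitem{HM1} R. Hauser and H. Matzinger: Distribution of aligned letter pairs in optimal alignments of random sequences, arXiv:1211.5491.

\bibitem{HM2} R. Hauser and H. Matzinger: Letter change bias and local uniqueness in optimal sequence alignments, arXiv:1304.6521.

\bibitem{KL} R. Kannan and L. Lov\'asz: Covering minima and lattice-point-free convex bodies, Annals of Mathematics 128 (1988) 577--602.

\bibitem{PS} L. Pachter and B. Sturmfels: Parametric inference for biological sequence analysis, Proc. Natl. Acad. Sci. USA 101 (2004) 16138--16143.

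\bibitem{Petrov} V.V. Petrov: Sums of Independent Random Variables, Springer Verlag, 1975.

\bibitem{Vinzant} C. Vinzant: Lower bounds for optimal alignments of binary sequences, Discrete Applied Mathematics 157 (2009), arXiv:0807.0051.

\bibitem{Waterman} M. Waterman, M. Eggert and E. Lander: Parametric sequence comparisons, Proc. Natl. Acad. Sci. USA 89 (1992) 6090--6093.

\end{thebibliography}
\end{document}
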